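# On the breakpoints of the parametric Sequential Multiknapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Sequential Multiple Knapsack Problem, items with divisible sizes are packed into several knapsacks, and the value of an item does not depend on the knapsack that receives it. Detti gave a decomposition that lists candidate optimal solutions from the order of the items by value per unit of size. Here it is determined how short such lists can be. With $l$ different sizes, $2^{l-1}$ candidates suffice to provide an optimal solution for every objective with given order and signs, and this many can be necessary. If the objective moves along a line, the worst-case number of solutions needed for $n$ item types is $n^{(1/6+o(1))\log_2 n}$. The upper bound holds for any number of knapsacks and any multiplicities. The lower bound holds for one knapsack, 0/1 variables and sizes that are powers of two, on a segment along which the order never changes. The same worst-case estimate is obtained for the vertices of planar projections of the polytope of item totals, and for the breakpoints of parametric shortest paths in planar acyclic graphs.

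## 1 Introduction

An instance of the Sequential Multiple Knapsack Problem (SMKP) consists of $m$ knapsacks, with positive integer capacities $c_1,\ldots,c_m$, and $n$ item types. There are $b_j$ items of type $j$, each with positive integer size $s_j$ and real value $v_j$, and $s_j$ divides $s_{j+1}$ for $j<n$. A solution places $x_{i,j}$ items of type $j$ in knapsack $i$, subject to $\sum_j s_jx_{i,j}\le c_i$ and $y_j:=\sum_i x_{i,j}\le b_j$. The value $v\cdot y$ is to be maximized. Since this value depends only on the vector $y$ of *totals*, solutions with the same totals are identified. The number of different sizes is denoted by $l$, and $\rho_j=v_j/s_j$ is called the *gain* of type $j$. Logarithms are in base 2.

For one knapsack, Pochet and Weismantel [10] describe the convex hull of the solutions by means of a decomposition of the optimal ones. For several knapsacks, Detti [3] gives an $O(n^2+nm)$ algorithm, and in [4] he extends the approach of [10]. His decomposition [4, Section 4] fixes the variables in turn, leaving at most three values at each step. These values depend on the objective only through comparisons between gains.

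When the values move along a line $v+\lambda v'$, the optimal value is a convex piecewise linear function of $\lambda$. Its number of pieces is the length of a shortest list containing an optimal solution for every $\lambda$. If all sizes are equal there are $O(n^2)$ pieces, since the order and signs of the gains change only $O(n^2)$ times. For a knapsack with arbitrary sizes, Carstensen [1] shows that the number can be exponential in a power of $n$; see also [7, 9]. The case of divisible sizes does not seem to have been studied. For shortest paths in acyclic graphs with $n$ vertices, Gusfield [6] proves the upper bound $n^{\log n+O(1)}$, and Carstensen [2] and Mulmuley and Shah [8] prove the lower bound $n^{\Omega(\log n)}$. Gajjar and Radhakrishnan [5] extend this lower bound to planar graphs, without determining the constant in the exponent.

In this paper, the limits of the decomposition approach are established. First, the branching is reduced to two alternatives for each size other than the smallest. The resulting list has at most $2^{l-1}$ solutions and contains an optimal one, though not necessarily all of them. This length cannot be improved by any method that reads only the order and signs of the gains.

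Then, objectives on a line are considered. Let $B(n,l)$ be the largest number of pieces over all instances with at most $n$ types and at most $l$ sizes, and over all lines $v+\lambda v'$. For fixed $0<\alpha\le1$ it is proved that

$$
B(n,\lceil n^\alpha\rceil)=n^{(\chi(\alpha)+o(1))\log n},\qquad
\chi(\alpha)=\begin{cases}\alpha^2/2&\text{if }\alpha\le 1/2,\\ (1-\alpha)(3\alpha-1)/2&\text{if }1/2\le\alpha\le2/3,\\ 1/6&\text{if }\alpha\ge2/3.\end{cases}\tag{1}
$$

The order of the gains is constant in the examples giving the lower bound. Hence, no list of polynomial length exists in general, even when both the order and a segment containing the objective are known.

In summary, the contributions are the exact bound $2^{l-1}$, the estimate (1), and their consequences for the polytope of totals. The proof of (1) also gives the constant $1/6$ for the planar problem of [5]. No theorem of [4] or [10] is used.

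Section 2 presents the decomposition, and Section 3 transforms it into a path problem on a nearly planar network. Section 4 contains the examples. Section 5 gives the matching upper bound and the consequences.

## 2 A two-way decomposition for SMKP

Let $d_1<\cdots<d_l$ be the different sizes. The items of size $d_h$ form *class* $h$. Let

$$
C_h=\sum_{i=1}^m d_h\lfloor c_i/d_h\rfloor,\qquad t_h=\sum_{j:\,s_j\ge d_h}s_jy_j,\qquad t_{l+1}=0 .
$$

In the terminology of [4], $C_h$ is the total capacity of the knapsack parts $h,\ldots,l$. The next proposition restates the aggregation of the knapsacks used there.

**Proposition 2.1.** *An integer vector $0\le y\le b$ is the vector of totals of a feasible solution if and only if $t_h\le C_h$ for $h=1,\ldots,l$.*

*Proof.* In each knapsack, the items of size at least $d_h$ occupy a multiple of $d_h$. This gives necessity. Conversely, insert the items by nonincreasing size. When an item of size $d_h$ is considered, the loads are multiples of $d_h$ and their sum is at most $C_h-d_h$. Hence some knapsack has room for it. $\square$

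**Definition 2.1.** Two value vectors have the same *gain order* if each of the numbers $\rho_j$ and $\rho_j-\rho_k$ has the same sign (positive, negative or zero) for both.

The individual items of each class are listed by nonincreasing value, with ties broken by type index. Let $A_h$ be the total size of class $h$, and let $V_h(id_h)$ be the value of its first $i$ items. Let $\Lambda_h$ be the set of multiples of $d_h$ in $[0,C_h]$, so that $\Lambda_{h+1}\subseteq\Lambda_h$. Set $F_0=0$ and, for $t\in\Lambda_h$,

$$
F_h(t)=\max\{V_h(\tau-t)+F_{h-1}(\tau):\ \tau\in\Lambda_h,\ t\le\tau\le t+A_h\}.\tag{2}
$$

Here $t$ and $\tau$ stand for $t_{h+1}$ and $t_h$. By Proposition 2.1, the optimal value of SMKP is $F_l(0)$.

### 2.1 Definition of the thresholds

For a real number $\rho$, let $A_h(\rho)$ be the total size of the items of class $h$ with gain greater than $\rho$. Define

$$
\theta_1(\rho)=\begin{cases}C_1&\text{if }\rho>0,\\0&\text{otherwise,}\end{cases}\qquad
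\theta_{h+1}(\rho)=\min\{C_{h+1},\ \theta_h(\rho)-A_h(\rho)\}.
$$

Each function $\theta_h$ is nondecreasing and at most $C_h$. The numbers $\theta_h(\rho_j)$ depend on the values only through the gain order.

A function on a set of integers is said to *peak at* $\theta$ if it is nondecreasing on the points at most $\theta$ and nonincreasing on the points at least $\theta$. The number $\theta$ need not belong to the set.

**Lemma 2.2.** *For every $\rho$ and $h$, the function $H(\tau)=\rho\tau+F_{h-1}(\tau)$ on $\Lambda_h$ peaks at $\theta_h(\rho)$.*

*Proof.* The case $h=1$ is immediate. Assume the statement for some $h<l$, and write $d=d_h$, $\theta=\theta_h(\rho)$ and $A=A_h(\rho)$. The function $U(x)=V_h(x)-\rho x$ peaks at $A$, which is a multiple of $d$. By (2),

$$
\rho t+F_h(t)=\max_\tau\,\{U(\tau-t)+H(\tau)\}.\tag{3}
$$

Let $t$ and $t+d$ belong to $\Lambda_h$. Two cases are considered.

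*Case 1: $t+d\le\theta-A$.* Let $\tau$ be optimal for $t$. If $\tau-t>A$, then $\tau$ is admissible for $t+d$ and $U(\tau-t-d)\ge U(\tau-t)$. Otherwise $\tau+d\le\theta\le C_h$, so $\tau+d$ is admissible for $t+d$ and $H(\tau+d)\ge H(\tau)$. Hence (3) does not decrease from $t$ to $t+d$.

*Case 2: $t\ge\theta-A$.* Let $\tau$ be optimal for $t+d$. If $\tau-t-d<A$, then $\tau$ is admissible for $t$ and $U(\tau-t)\ge U(\tau-t-d)$. Otherwise $\tau-d\ge\theta$, so $H(\tau-d)\ge H(\tau)$, and $\tau-d$ is admissible for $t$. Hence (3) does not increase from $t$ to $t+d$.

Thus (3) peaks at $\theta-A$, and its restriction to $\Lambda_{h+1}$ peaks at $\theta_{h+1}(\rho)$. $\square$

### 2.2 The decomposition

Let $g_1\ge g_2\ge\cdots$ be the gains of the individual items of class $h$. For $t\in\Lambda_h$, let

$$
\psi_h(t)=\max\Big\{t,\ \max_i\min\{t+id_h,\ \theta_h(g_i)\}\Big\}.
$$

The following facts are immediate from this formula.

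**Observation 2.3.** *The function $\psi_h$ is nondecreasing, depends on the values only through the gain order, and satisfies $t\le\psi_h(t)\le\min\{t+A_h,C_h\}$. If $\psi_h(t)\notin\Lambda_h$, then $h>1$ and $\psi_h(t)=\theta_h(\rho_j)$ for a type $j$ of class $h$.*

**Theorem 2.4.** *The maximum in (2) is attained at $d_h\lfloor\psi_h(t)/d_h\rfloor$ or at $d_h\lceil\psi_h(t)/d_h\rceil$. Consequently, for each gain order there is a list of at most $2^{l-1}$ feasible solutions that contains an optimal solution for every value vector with that order.*

*Proof.* Write $d=d_h$. Both roundings are admissible by Observation 2.3. When $\tau$ passes from $t+(i-1)d$ to $t+id$, the expression in (2) changes by the same amount as $g_i\tau+F_{h-1}(\tau)$.

If $t+id\le\psi_h(t)$, then $\theta_h(g_{i'})\ge t+id$ for some $i'\ge i$. Hence $\theta_h(g_i)\ge t+id$, and the change is nonnegative by Lemma 2.2. If $t+(i-1)d\ge\psi_h(t)$, then $\theta_h(g_i)\le t+(i-1)d$, and the change is nonpositive. So the expression peaks at $\psi_h(t)$.

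The list is obtained by starting from $t_{l+1}=0$ and, for $h=l,\ldots,1$, letting $t_h$ be either rounding of $\psi_h(t_{h+1})$. The first $(t_h-t_{h+1})/d_h$ items of class $h$ are taken. No branching occurs for $h=1$. $\square$

## 3 A problem transformation

In this section, the list of Theorem 2.4 is represented by the paths of a graph with $O(n)$ vertices.

**Definition 3.1.** A *network* is an acyclic directed graph without parallel arcs, with two distinguished vertices $S$ and $T$. The other vertices are *inner*. The network is *nearly planar* if its vertices can be partitioned into sets of at most two elements, so that identifying the vertices of each set gives a planar graph.

Near planarity is preserved by taking subgraphs.

**Theorem 3.1.** *Given an SMKP instance and a gain order, there is a nearly planar network with at most $2n$ inner vertices, in which every path has at most $l$ arcs, with the following property. Vectors can be attached to the arcs so that their sums along the $S$–$T$ paths are the solutions listed in Theorem 2.4.*

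*Proof.* A *gap* of class $h$ is an open interval between consecutive points of $\Lambda_h$ that contains $\theta_h(\rho_j)$ for some type $j$ of class $h$. There are at most $n$ gaps in total, and none of class 1.

An auxiliary graph is drawn on successive horizontal lines. The first line contains only the point $0$, which is $S$. For $h=l,\ldots,1$, two more lines are added. The upper one contains the points of $\Lambda_h$ and the gaps of class $h$, drawn at their midpoints. The lower one contains another copy of $\Lambda_h$. The arcs are as follows.

- Each point $t$ of the preceding line is joined to the point or gap of the upper line that contains $\psi_h(t)$.
- Each point of $\Lambda_h$ on the upper line is joined to its copy on the lower line.
- Each gap is joined to its two endpoints on the lower line.

Finally, all points of the last line are joined to $T$. By Observation 2.3 these arcs are well defined, and they do not cross when drawn as segments.

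Every vertex other than $T$ and the gaps has exactly one outgoing arc. Contracting these arcs, except the one leaving $S$, gives a planar graph $\Gamma$ whose vertices are $S$, $T$ and the gaps.

The required network has the vertices $S$ and $T$, and two vertices $\gamma^-,\gamma^+$ for each gap $\gamma$. They stand for the endpoints of $\gamma$ on the lower line. From $S$, and from each $\gamma^\pm$, follow the auxiliary graph until a gap $\gamma'$ or $T$ is met. In the first case add arcs to $\gamma'^-$ and $\gamma'^+$, and in the second case add an arc to $T$.

Each new arc determines $t_h$ and $t_{h+1}$ for every class $h$ whose lower line it reaches. The vector attached to it consists of the first $(t_h-t_{h+1})/d_h$ items of each such class. The $S$–$T$ paths then give exactly the list of Theorem 2.4. A path meets at most one gap of each class $h>1$, so it has at most $l$ arcs. Identifying $\gamma^-$ with $\gamma^+$ for every $\gamma$ gives $\Gamma$, up to parallel arcs. $\square$

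## 4 Computing the optimal solutions of a family of instances

For $D\ge1$, the instance $I(D)$ has one knapsack, of capacity $2^{D+1}-2$, and the following items, each in a single copy:

- for $1\le k,i\le D$, an item of size $2^k$ and value $(3/2)^k2^{-i}$;
- for $1\le i\le D$, two items of size 1, with values $\frac78 2^{-i}$ and $\frac58 2^{-i}$.

The gains are $3^k2^{-2k-i}$, $7\cdot2^{-i-3}$ and $5\cdot 2^{-i-3}$. They are positive and pairwise different. Hence small perturbations of the values preserve the gain order.

### 4.1 Correspondence between optimal solutions and walks

Given a solution, let $q_k$ be its number of items of size $2^k$, and define

$$
p_D=0,\qquad p_{k-1}=2p_k+1-q_k\quad(k=D,\ldots,1).\tag{4}
$$

Then $2p_0=\sum_{k=1}^D2^k(1-q_k)$, so the capacity constraint reads $q_0\le2p_0$.

**Lemma 4.1.** *A solution of $I(D)$ is optimal if and only if it takes the $q_k$ most valuable items of size $2^k$ for every $k$, satisfies $q_0=2p_0$, and satisfies*

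$$
\{q_k,p_{k-1}\}=\{p_k,p_k+1\}\qquad(k=1,\ldots,D).\tag{5}
$$

*Each of the $2^D$ sequences with $p_D=0$ and $p_{k-1}-p_k\in\{0,1\}$ arises from exactly one optimal solution.*

*Proof.* The value of a feasible solution is at most

$$
\tfrac32(1-2^{-p_0})+\sum_{k=1}^D(3/2)^k(1-2^{-q_k}).
$$

Equality holds exactly when $q_0=2p_0$ and the most valuable items of each size are taken.

Since $q_k+p_{k-1}=2p_k+1$, strict convexity gives

$$
2^{-q_k}+2^{-p_{k-1}}\ge2^{-p_k}+2^{-p_k-1}=\tfrac32\,2^{-p_k},
$$

with equality exactly when (5) holds for $k$. Multiplying by $(3/2)^k$ and summing over $k$ yields

$$
\tfrac32\,2^{-p_0}+\sum_{k=1}^D(3/2)^k2^{-q_k}\ge(3/2)^{D+1}.
$$

Hence the value is bounded by a constant, and the stated conditions characterize equality.

For a sequence as in the statement, $0\le p_k\le D-k$. So (4) gives $0\le q_k\le D$ for $k\ge1$, and $2p_0\le2D$. The required items therefore exist, and the bound is attained. $\square$

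**Lemma 4.2.** *For any real functions $f_0,\ldots,f_D$ there is a vector $w$ such that $w\cdot y-\sum_kf_k(p_k)$ is constant on the optimal solutions of $I(D)$.*

*Proof.* On these solutions, every function $g(q_k)$ is affine in $y$: give the $i$-th item of size $2^k$ the coefficient $g(i)-g(i-1)$. In particular, every function of $p_0=q_0/2$ is affine in $y$.

Assume the same for functions of $p_{k-1}$. Given $f$, define $g(0)=0$ and $g(p+1)=f(p)-g(p)$. By (5),

$$
f(p_k)=g(p_k)+g(p_k+1)=g(q_k)+g(p_{k-1}),
$$

which is affine in $y$. The lemma follows by induction. $\square$

**Theorem 4.3.** *For every $l\ge2$, the bound $2^{l-1}$ of Theorem 2.4 is best possible, even for one knapsack and $l^2-1$ items.*

*Proof.* The instance $I(l-1)$ has $l$ sizes, $l^2-1$ items and $2^{l-1}$ optimal solutions. Choose one of them, slightly increase the values of its items, and slightly decrease the other values. It becomes the unique optimal solution, and the gain order is unchanged. $\square$

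A *walk* is a sequence $z=(z_0,\ldots,z_D)$ with $z_0=0$ and *steps* $z_i-z_{i-1}\in\{-1,1\}$. By Lemma 4.1, the formula $z_i=2p_{D-i}-i$ gives a bijection between the optimal solutions of $I(D)$ and the walks.

**Example.** The capacity of $I(3)$ is 14. After multiplication by 64, its values are as follows.

| Size | Values |
|---|---|
| 8 | 108, 54, 27 |
| 4 | 72, 36, 18 |
| 2 | 48, 24, 12 |
| 1 | 28, 20, 14, 10, 7, 5 |

There are eight optimal solutions, of value 228. The walks with steps $(-,-,-)$ and $(+,+,+)$ correspond to $(q_3,q_2,q_1,q_0)=(1,1,1,0)$ and $(0,1,2,6)$, respectively.

### 4.2 A segment with many optimal solutions

An objective is now built whose best walk spells out the digits of $\lambda$. Recovering each digit from repeated copies of the earlier ones is an idea of Carstensen [2] and Mulmuley and Shah [8], adapted to planar graphs in [5]. The weighted construction of [5] uses three copies at each level. Here two copies with opposite signs are used, and the radix varies with the level.

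Fix integers $1\le a\le r$. For $k=1,\ldots,r$, let $K_k=2^{\min\{k,a\}}$ and $\Pi_k=K_1\cdots K_k$. Set $\Pi_0=1$ and

$$
D=\sum_{k=1}^r2^{r-k}(K_k-1),\qquad W=\sum_{k=1}^r(K_k-1).
$$

Then

$$
D+1\le r2^r,\qquad W+1\le r2^a,\qquad \log\Pi_r\ge ar-a^2/2.\tag{6}
$$

**Lemma 4.4.** *There are a function of the form $R(z,\lambda)=\sum_{i=0}^D\big(f_i(z_i)+\lambda\tilde f_i(z_i)\big)$ and $\Pi_r$ different walks with $\max_i|z_i|\le W$, such that each of them is the unique maximizer of $R(\cdot,\lambda)$ over all walks for some $\lambda\in(-1,1)$.*

*Proof.* The $D$ steps are divided into consecutive *phases* $\nu=1,\ldots,2^r-1$. If $\nu=2^{k-1}(2i+1)$, then phase $\nu$ has *level* $k$, *sign* $\varepsilon_\nu=(-1)^i$, and $K_k-1$ steps, denoted by $e_{\nu,1},e_{\nu,2},\ldots$. Let $Z_\nu$ be the position at the end of phase $\nu$, with $Z_0=0$, and let $E_\nu=Z_\nu^2-Z_{\nu-1}^2$.

Consider a digit vector $u$, with $u_k\in\{0,\ldots,K_k-1\}$. Put

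$$
\Delta_k=2u_k+1-K_k,\qquad\lambda(u)=\sum_{k=1}^r\Delta_k/\Pi_k .
$$

Since $\sum_{j>k}(K_j-1)/\Pi_j=1/\Pi_k-1/\Pi_r$, it follows that $|\lambda(u)|<1$ and

$$
\Pi_k\lambda(u)-\sum_{j<k}\frac{\Pi_k}{\Pi_j}\Delta_j=\Delta_k+\xi_k,\qquad|\xi_k|<1.\tag{7}
$$

A phase $\nu$ of level $k$ *agrees with* $u$ if its first $u_k$ steps equal $\varepsilon_\nu$ and its other steps equal $-\varepsilon_\nu$. Its displacement is then $\varepsilon_\nu\Delta_k$. Let $z(u)$ be the walk all of whose phases agree with $u$. These $\Pi_r$ walks are different. In $z(u)$, successive phases of level $k$ have opposite steps, so at any time level $k$ contributes at most $K_k-1$ to the position in absolute value. Hence $|z_i(u)|\le W$.

For $k=1,\ldots,r$, define

$$
R_k(z,\lambda)=\sum_{\nu\text{ of level }k}\varepsilon_\nu\Bigg[\sum_{i=1}^{K_k-1}(\Pi_k\lambda+K_k-2i)\,e_{\nu,i}+\sum_{j<k}\frac{\Pi_k}{2\Pi_j}\,\varepsilon_{\nu-2^{j-1}}\big(E_{\nu-2^{j-1}}+E_{\nu+2^{j-1}}\big)\Bigg].
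$$

Each step is a difference of two positions, so $R_k$ has the form required in the statement.

Fix $u$ and $k$, and consider only walks whose phases of level less than $k$ agree with $u$. Let $\nu$ have level $k$, let $j<k$, and put $\nu'=\nu-2^{j-1}$ and $\nu''=\nu+2^{j-1}$. These two phases have level $j$ and opposite signs. With $\Delta=\varepsilon_{\nu'}\Delta_j$, this gives

$$
E_{\nu'}=\Delta(2Z_{\nu'}-\Delta),\qquad E_{\nu''}=-\Delta(2Z_{\nu''-1}-\Delta).
$$

Every phase strictly between $\nu'$ and $\nu''$, other than $\nu$, has level less than $j$, and so its displacement is fixed. Therefore

$$
\tfrac12\,\varepsilon_{\nu'}(E_{\nu'}+E_{\nu''})=-\Delta_j(Z_{\nu''-1}-Z_{\nu'})=-\Delta_j\sum_ie_{\nu,i}+\text{constant}.
$$

Substituting this into $R_k$ and using (7) yields

$$
R_k(z,\lambda(u))=\sum_{\nu\text{ of level }k}\ \sum_{i=1}^{K_k-1}(2u_k+1-2i+\xi_k)\,\varepsilon_\nu e_{\nu,i}+\text{constant}.
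$$

The coefficient in parentheses is positive for $i\le u_k$ and negative otherwise. Hence, among the walks considered, the maximizers of $R_k$ are exactly those whose phases of level $k$ also agree with $u$.

By induction on $k$, the walk $z(u)$ is the unique lexicographic maximizer of $(R_1,\ldots,R_r)$ at $\lambda(u)$. There are finitely many walks and digit vectors, so $R=\sum_kM^{r-k}R_k$ has the required property for a large enough integer $M$. $\square$

**Theorem 4.5.** *For all integers $1\le a\le r$, there is a 0/1 single knapsack instance with values $v+\lambda v'$ such that:*

1. *there are at most $2r^22^{a+r}$ items and at most $r2^r$ different sizes, all powers of two;*
2. *the gains are positive and pairwise different for all $\lambda\in[-1,1]$, so the gain order is constant on this interval;*
3. *at least $2^{ar-a^2/2}$ solutions are each uniquely optimal for some $\lambda\in(-1,1)$.*

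*Proof.* Start from $I(D)$. By Lemma 4.2 there are vectors $w,w'$ such that, on its optimal solutions, $(w+\lambda w')\cdot y$ equals $R(z,\lambda)$ plus a function of $\lambda$ alone. Add $\eta(w+\lambda w')$ to the values. If $\eta>0$ is small enough, then for every $\lambda\in[-1,1]$ the gain order is unchanged and every optimal solution is optimal for $I(D)$. By Lemma 4.4, the solution corresponding to $z(u)$ is then uniquely optimal at $\lambda(u)$.

Delete the items that belong to none of these $\Pi_r$ solutions. Delete also the items that belong to all of them, and subtract their total size from the capacity. The $\Pi_r$ solutions remain different and uniquely optimal.

On these solutions, each $p_k$ ranges in an interval of length $W$. By (5), at most $W+1$ items of size $2^k$ remain for each $k\ge1$. Since $q_0=2p_0$, at most $2W$ items of size 1 remain. Thus there are at most $(D+2)(W+1)$ items and $D+1$ sizes, and (6) completes the proof. $\square$

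The numbers involved have length polynomial in $D$. Indeed, $\Pi_rR_k(z,\lambda(u))$ is an integer of absolute value $2^{O(r^2)}$, so $M=2^{O(r^2)}$ suffices. Each of the $D$ inductive steps in Lemma 4.2 enlarges the integers by a factor $O(D)$. The values and gains of $I(D)$ are multiples of $2^{-3D-3}$. Hence $\eta=2^{-O(D\log D+r^3)}$ suffices.

**Example (continued).** For $a=1$ and $r=2$ one has $D=3$, and each phase has one step. Denoting the steps by $e_1,e_2,e_3$,

$$
R_1=2\lambda(e_1-e_3),\qquad R_2=4\lambda e_2+z_1^2-z_2^2+z_3^2 .
$$

The following solutions of $I(3)$ are selected.

| $\lambda$ | Steps | $(q_3,q_2,q_1,q_0)$ |
|---|---|---|
| $-3/4$ | $(-,-,+)$ | $(1,1,0,2)$ |
| $-1/4$ | $(-,+,+)$ | $(1,0,1,4)$ |
| $1/4$ | $(+,-,-)$ | $(0,2,2,2)$ |
| $3/4$ | $(+,+,-)$ | $(0,1,3,4)$ |

## 5 The number of breakpoints of SMKP

In this section, the examples of Theorem 4.5 are shown to be optimal up to lower order terms in the exponent. For $0\le\delta\le\sigma$ with $\sigma>0$, let

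$$
\Psi(\sigma,\delta)=\max\{ar-a^2/2:\ a,r\in\mathbb R,\ 0\le a\le r\le\delta,\ a+r\le\sigma\}.
$$

For fixed $r$, the best choice is $a=\min\{r,\sigma-r\}$. The resulting value is $r^2/2$ for $r\le\sigma/2$ and $(\sigma-r)(3r-\sigma)/2$ for $r\ge\sigma/2$. It increases up to $r=2\sigma/3$ and decreases afterwards. Hence, with $\chi$ as in (1),

$$
\Psi(\sigma,\delta)=\chi(\delta/\sigma)\,\sigma^2.\tag{8}
$$

### 5.1 Counting paths in nearly planar networks

From now on, every arc of a network has a weight that is affine in $\lambda$.

**Definition 5.1.** A path is *exposed* if, for some $\lambda$, it is strictly heavier than every other path with the same endpoints. For integers $\sigma,\delta\ge0$, let $\Phi(\sigma,\delta)$ be the largest number of exposed $S$–$T$ paths with at most $2^\delta$ arcs in a nearly planar network with at most $2^\sigma$ inner vertices. Let $\varphi=\log\Phi$.

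Since networks are acyclic, subpaths of exposed paths are exposed. An exposed path also remains exposed in every subgraph that contains it. The next lemma is Gusfield's doubling argument [6]; see also [5].

**Lemma 5.1.** *Let $X$ be a set of vertices containing $S$ and $T$, and let $M\ge1$. For all distinct $u,w\in X$, let $\mathcal A_{uw}$ be a set of at most $M$ paths from $u$ to $w$. Then at most $(2|X|)^iM$ exposed $S$–$T$ paths are concatenations of at most $2^i$ paths from these sets.*

*Proof.* Let $f^i_{uw}(\lambda)$ be the largest weight of such a concatenation from $u$ to $w$. It is $0$ if $u=w$, and $-\infty$ if no concatenation exists. Each $f^0_{uw}$ has at most $M$ linear pieces, and

$$
f^{i+1}_{uw}=\max_{x\in X}\,(f^i_{ux}+f^i_{xw}).
$$

A sum or maximum of convex piecewise linear functions has at most as many pieces as these functions have together. Hence $f^i_{ST}$ has at most $(2|X|)^iM$ pieces. Each path counted in the statement gives a different piece. $\square$

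Taking all vertices as $X$, and single arcs as the given paths, yields

$$
\varphi(\sigma,\delta)\le(\sigma+3)\delta.\tag{9}
$$

Two better choices of $X$ are now introduced. The first is a hitting set for long paths, a device used in [12]. The second is a separator, and it is the only place in the counting where near planarity is needed. Fix an integer $L\ge2$ and let $\kappa=\lceil L^{1/3}\rceil$. Write $x^+=\max\{0,x\}$. All implied constants are absolute.

**Lemma 5.2.** *Let $\kappa^2\le\sigma,\delta\le L$, and let $G$ be a nearly planar network with at most $2^\sigma$ inner vertices.*

1. *There is a set $X\supseteq\{S,T\}$ of $O(L^22^{(\sigma-\delta)^++\kappa^2})$ vertices that meets every exposed path consisting of $2^{\delta-\kappa^2}$ inner vertices.*
2. *Suppose that every vertex is reached from $S$ by a path with at most $2^\delta$ arcs. Then there is a set $X\supseteq\{S,T\}$ of $O(2^{\delta+\kappa^2})$ vertices such that, ignoring directions, every component of $G-X$ has at most $2^{\sigma-\kappa^2}$ vertices.*

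*Proof.* See the Appendix. $\square$

**Lemma 5.3.** *For $\kappa^2\le\sigma,\delta\le L$,*

$$
\varphi(\sigma,\delta)\le\kappa(\sigma-\delta)^++O(L)+\max\{\varphi(\sigma-\kappa,\delta-\kappa),\ \varphi(\sigma,\delta-\kappa^2)\},\tag{10}
$$

$$
\varphi(\sigma,\delta)\le\kappa\delta+O(L)+\max\{\varphi(\sigma,\delta-\kappa),\ \varphi(\sigma-\kappa^2,\delta)\}.\tag{11}
$$

*Proof.* Take a network attaining $\Phi(\sigma,\delta)$, and delete the vertices that lie on no $S$–$T$ path with at most $2^\delta$ arcs. Let $P$ be an exposed $S$–$T$ path with at most $2^\delta$ arcs.

Both inequalities follow from the same procedure. A set $X$ is chosen, and $P$ is cut into *segments* at all its vertices in $X$. Fewer than $2^{\kappa+1}$ arcs of $P$ are marked. Each segment containing a marked arc is kept as it is, and each maximal sequence of other segments is merged into a *run*. Then $P$ is a concatenation of at most $2^{\kappa+2}$ kept segments and runs, all exposed and with endpoints in $X$. If at most $M$ of these can join a given pair of vertices as $P$ varies, Lemma 5.1 gives

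$$
\varphi(\sigma,\delta)\le(\kappa+2)\log(2|X|)+\log M.\tag{12}
$$

*Proof of (10).* Take $X$ from part 1 of Lemma 5.2. Every segment has fewer than $2^{\delta-\kappa^2}$ interior vertices, and hence at most $2^{\delta-\kappa^2}$ arcs.

Split a topological order of the inner vertices into $2^\kappa$ consecutive groups of at most $2^{\sigma-\kappa}$ vertices. Mark the arcs of $P$ that join different groups; there are fewer than $2^\kappa$ of them. Mark also every $2^{\delta-\kappa}$-th arc of $P$. A run then has fewer than $2^{\delta-\kappa}$ arcs, and its interior lies in one group. So one can take

$$
M=2^\kappa\,\Phi(\sigma-\kappa,\delta-\kappa)+\Phi(\sigma,\delta-\kappa^2).
$$

Since $\log(2|X|)\le(\sigma-\delta)^++\kappa^2+O(\log L)$ and $\kappa^3=O(L)$, inequality (12) gives (10).

*Proof of (11).* Take $X$ from part 2 of Lemma 5.2, and mark every $2^{\delta-\kappa}$-th arc of $P$. A run has fewer than $2^{\delta-\kappa}$ arcs. A segment is either a single arc, or has its interior in one of the at most $2^L$ components of $G-X$. So one can take

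$$
M=\Phi(\sigma,\delta-\kappa)+2^L\,\Phi(\sigma-\kappa^2,\delta).
$$

Since $\log(2|X|)\le\delta+\kappa^2+O(1)$, inequality (12) gives (11). $\square$

**Theorem 5.4.** *For integers $L\ge2$ and $0\le\delta_0\le L$,*

$$
\varphi(L,\delta_0)\le\Psi(L,\delta_0)+O(L^{5/3}).
$$

*Proof.* Starting from $(L,\delta_0)$, apply Lemma 5.3 repeatedly, each time moving to a pair that attains the maximum. A move to the first pair of the maximum is called *short*, and a move to the second pair is called *long*.

In a first stage, (10) is applied as long as $\sigma<2\delta$. From the first time that $\sigma\ge2\delta$, only (11) is applied; this is the second stage. The process stops, in either stage, as soon as $\min\{\sigma,\delta\}<\kappa^2$. By (9), the remaining value of $\varphi$ is then $O(\kappa^2L)$.

There are at most $L/\kappa$ short moves and at most $2L/\kappa^2$ long moves. A long move costs $O(\kappa L)$. Hence the long moves and all the terms $O(L)$ contribute $O(L^2/\kappa)$ in total. It remains to add up the leading terms of the short moves.

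Let $(\sigma_1,\delta_1)$ be the pair at the end of the first stage, and put

$$
a=\min\{\delta_1,\sigma_1/2\},\qquad r=a+L-\sigma_1 .
$$

The first stage has $(L-\sigma_1)/\kappa$ short moves, and each decreases $\delta$ by $\kappa$. Thus $L-\sigma_1\le\delta_0-\delta_1$, and it follows that

$$
0\le a\le r\le\delta_0,\qquad a+r\le L.\tag{13}
$$

During the first stage, $\sigma-\delta$ never decreases. Just before its last move, $\sigma<2\delta$ gives

$$
\sigma-\delta<\min\{\delta,\sigma/2\}\le a+\kappa^2 .
$$

So the short moves of the first stage contribute at most $(a+\kappa^2)(r-a)$.

If the second stage takes place, then $\sigma_1\ge2\delta_1$ and $a=\delta_1$. Its short moves start from values of $\delta$ that are at most $a,a-\kappa,a-2\kappa,\ldots$, respectively. They contribute at most $a^2/2+\kappa a$.

Altogether,

$$
\varphi(L,\delta_0)\le ar-a^2/2+O(\kappa^2L+L^2/\kappa),
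$$

and (13) completes the proof. $\square$

The main theorem can now be proved.

**Theorem 5.5.** *For $n\ge4$ and $2\le l\le n$,*

$$
\Psi(\log n,\log l)-O(\log n\,\log\log n)\ \le\ \log B(n,l)\ \le\ \Psi(\log n,\log l)+O\big((\log n)^{5/3}\big).
$$

*In particular, (1) holds and $B(n,n)=n^{(1/6+o(1))\log n}$. The lower bound holds already for 0/1 single knapsack instances with sizes that are powers of two, on a segment with constant gain order.*

*Proof.* *Upper bound.* The gains are affine in $\lambda$. After removing at most $n^2$ points, the real line therefore splits into at most $n^2+1$ intervals with constant gain order. On each of them, Theorem 3.1 expresses the optimal value as the largest weight of an $S$–$T$ path, where an arc with vector $y$ has weight $(v+\lambda v')\cdot y$.

Choose a point in the interior of each piece of this function. Perturb the constant terms of the weights slightly, so that at each chosen point the heaviest path is unique and was also heaviest before the perturbation. These paths are exposed. They are different, since they have the slopes of different pieces. Hence

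$$
B(n,l)\le(n^2+1)\,\Phi(\lceil\log 2n\rceil,\lceil\log l\rceil).
$$

By (8), changing the arguments of $\Psi$ by $O(1)$ changes its value by $O(\log n)$. Theorem 5.4 gives the bound.

*Lower bound.* Let $(a^*,r^*)$ attain $\Psi(\log n,\log l)$. Put $\mu=\lceil\log\log n\rceil+1$, $a=\lfloor a^*\rfloor-\mu$ and $r=\lfloor r^*\rfloor-\mu$.

If $a<1$, then $\Psi(\log n,\log l)=O(\log n\log\log n)$ and there is nothing to prove. Otherwise $1\le a\le r\le\log n$. Since $2^\mu\ge2\log n$, one has $r2^r\le l$ and $2r^22^{a+r}\le n$. Different uniquely optimal solutions give different pieces, so Theorem 4.5 yields

$$
\log B(n,l)\ge ar-a^2/2=\Psi(\log n,\log l)-O(\log n\log\log n).\qquad\square
$$

### 5.2 Planar projections and planar graphs

Let $Q\subseteq\mathbb R^n$ be the convex hull of the feasible vectors of totals. For $m=1$, this is the polytope of [10].

**Corollary 5.6.** *Over all SMKP instances with at most $n$ types, the largest number of vertices of a linear image of $Q$ in the plane is $n^{(1/6+o(1))\log n}$.*

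*Proof.* Consider the image under $y\mapsto(v'\cdot y,\ v\cdot y)$. Its vertices are the points that uniquely maximize some direction $\pm(\lambda,1)$. For each sign, such points correspond bijectively to the pieces of the optimal value for the objective $\pm(v+\lambda v')$. So the largest number of vertices lies between $B(n,n)$ and $2B(n,n)$. $\square$

Thus, although SMKP is solvable in polynomial time, a description without auxiliary variables can require superpolynomially many inequalities even after $Q$ is projected onto two linear criteria.

**Corollary 5.7.** *Over all planar acyclic graphs with at most $n$ vertices, without parallel arcs and with arc lengths affine in $\lambda$, the largest number of pieces of the shortest $S$–$T$ path length is $n^{(1/6+o(1))\log n}$.*

*Proof.* A change of sign turns shortest paths into heaviest paths. The upper bound then follows from Theorem 5.4 with $L=\delta_0=\lceil\log n\rceil$, by the perturbation used in Theorem 5.5.

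For the lower bound, the walks with $|z_i|\le W$ are the paths from $S=(0,0)$ to the last column in the planar grid with vertices $(i,z)$, where $0\le i\le D$, $|z|\le W$ and $z\equiv i\pmod 2$. Join the last column to $T$ by arcs of weight zero. Give each arc entering $(i,z)$ the weight $f_i(z)+\lambda\tilde f_i(z)$ of Lemma 4.4. This planar graph has at most $(D+2)(W+1)$ vertices and at least $\Pi_r$ exposed $S$–$T$ paths. It remains to choose $a$ and $r$ as in Theorem 5.5, with $l=n$. $\square$

## 6 Appendix

### 6.1 Proof of Lemma 5.2

*Part 1.* Apply Lemma 5.1 to each pair of endpoints, with all vertices as $X$ and single arcs as the given paths. It follows that $G$ has $2^{O(L^2)}$ exposed paths in total.

Put $\ell=2^{\delta-\kappa^2}$. In any nonempty family of paths, each consisting of $\ell$ inner vertices, some vertex lies on at least a fraction $\ell/2^\sigma$ of the paths. Select such a vertex, discard the paths through it, and repeat. After $1+O(L^22^\sigma/\ell)$ selections, no exposed path of this kind is left. Adding $S$ and $T$ gives $X$.

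*Part 2.* The following result of Robertson and Seymour [11] is used. If all vertices of a planar graph are within distance $R$ of one vertex, then its treewidth is at most $3R+1$.

Apply this result to the planar graph of Definition 3.1, with $R=2^\delta$, and undo the identifications. This gives a tree decomposition of $G$ whose bags have at most $6\cdot2^\delta+4$ vertices.

Root the tree, put $\ell=2^{\sigma-\kappa^2}$, and start with $X=\{S,T\}$ and all inner vertices *active*. While more than $\ell$ vertices are active, choose a deepest node such that the bags of its subtree contain more than $\ell$ active vertices. Add its bag to $X$, and deactivate those vertices. There are fewer than $2^{\kappa^2}$ rounds, so $|X|=O(2^{\delta+\kappa^2})$.

Consider a component of $G-X$. If all its vertices are active at the end, it has at most $\ell$ vertices. Otherwise, consider the first round in which one of its vertices is deactivated. The component avoids the bag chosen in this round, so it is contained in the bags of the subtree of one child of the chosen node. All its vertices are active at the start of the round. Since the chosen node was deepest, there are at most $\ell$ of them. $\square$

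## References

[1] P. J. Carstensen. Complexity of some parametric integer and network programming problems. *Mathematical Programming*, 26, 64–75, 1983.

[2] P. J. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming*. PhD thesis, University of Michigan, 1983.

[3] P. Detti. A polynomial algorithm for the multiple knapsack problem with divisible item sizes. *Information Processing Letters*, 109, 582–584, 2009.

[4] P. Detti. On the Sequential Multiknapsack polytope. arXiv:1406.3131, 2014.

[5] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. *Proceedings of FOCS*, 2019. arXiv:1811.05115.

[6] D. Gusfield. *Sensitivity analysis for combinatorial optimization*. PhD thesis, University of California, Berkeley, 1980.

[7] M. Holzhauser and S. O. Krumke. An FPTAS for the parametric knapsack problem. arXiv:1701.07822, 2017.

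[8] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences*, 63, 253–267, 2001.

[9] L. Nemesch, S. Ruzika, C. Thielen and A. Wittmann. A survey of exact and approximation algorithms for linear-parametric optimization problems. arXiv:2501.11544, 2025.

[10] Y. Pochet and R. Weismantel. The sequential knapsack polytope. *SIAM Journal on Optimization*, 8, 248–264, 1998.

[11] N. Robertson and P. D. Seymour. Graph minors. III. Planar tree-width. *Journal of Combinatorial Theory, Series B*, 36, 49–64, 1984.

[12] J. D. Ullman and M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM Journal on Computing*, 20, 100–125, 1991.
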